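# Mixup and Activated Channel Maps Transfer Robustness Exactly from a Constant Number of Images

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network can acquire much of a teacher's adversarial robustness without seeing an adversarial example. The MixACM method achieves this by matching outputs and normalized channel-wise maxima on mixup examples. Can agreement on a few line segments really control a network under worst-case perturbations? We show that it can. First, suppose the teacher begins with a generic Swish convolution whose patches have $k$ entries. For almost every choice of $k+2$ unlabeled images, every student with zero distillation loss makes the teacher's prediction on every input. For a $3\times3$ color convolution this is 29 images, whatever the resolution, depth or width, and the later layers may use attention, normalization and any of the common smooth activations. Second, both ingredients are necessary. Without mixup, or without the first channel map, no finite number of images prevents a zero-loss student from having zero robust accuracy. The number $k+2$ cannot be lowered in general. Finally, for a fixed Swish architecture, finitely many mixup examples suffice and the robust error is controlled by a power of the training loss.

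## 1 Introduction

Adversarial training [15] makes a network robust by searching for a worst-case perturbation at every step. Once one robust network exists, it is natural to try to distill it and skip the search. Ordinary distillation is unreliable for this purpose [9]. Awais et al. [1] found a remedy, MixACM, in which the student also matches the normalized spatial maximum of each channel of the teacher, on mixup examples. Their CIFAR-10 Swish WideResNet reaches 56.65% accuracy under a PGD attack, against 0.21% for ordinary distillation.

It is not clear why this should work. Mixup examples fill finitely many segments in a space with thousands of dimensions, while an adversary can move in any direction. A channel maximum discards the position at which it is attained, and normalization discards its scale. The student is also expressive enough to fit any finite set of examples. The analysis in [1] relates mixup loss to adversarial loss through second-order Taylor approximations, and channel maps play no part in it.

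Does the MixACM loss force robustness, and how much data does it need? We answer this question for smooth networks in the realizable regime, where the loss can be driven to zero. The amount of data turns out to depend only on the patch size of the first layer. The channel maxima of that layer determine its filters. After that, a single mixup segment determines the function computed by all the remaining layers. Our contributions are as follows:

1. We prove that zero loss on the mixups of $k+2$ images forces the student to equal the teacher as a classifier, simultaneously over all depths and widths (Theorem 4.1). The main tool is a uniqueness theorem for networks restricted to one segment.
2. For Swish networks, we prove this under an explicit open condition on the first layer. We also show that channel maps alone determine the teacher's pooled features, which is the setting of transfer across datasets (Theorem 4.2).
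3. We prove that the number of images needed becomes infinite when either ingredient is removed, and that $k+2$ is optimal (Theorem 4.3).
4. We bound the student's robust error in terms of its loss on finitely many mixup examples (Theorem 4.4).

## 2 Related Work

**Robustness Transfer.** Robustness has been distilled through adversarial examples [9] and through input gradients [6, 18]. The guarantees in [18] rest on local linearity. Lee and Chung [13] study why robust teachers can fail in adversarial distillation. Our guarantee uses neither attacks nor gradients, and it holds at every radius.

**Mixup and Distillation.** Mixup [23] has been related to adversarial loss by local expansions [24], on which [1] builds. Experiments show that mixup makes distillation more effective [3] and more data-efficient [21]. We know of no earlier bound on the number of images that is independent of the size of the student.

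**Identifiability.** Fefferman [8] showed that a generic deep tanh network is determined by its input-output map. Vlačić and Bölcskei [20] removed the genericity assumption. These works use analytic continuation in one variable and are the closest mathematical precedents. Recent results treat polynomial activations [10] and attention [12]. All of them infer parameters from a function known on its whole domain. We infer the function from its values on a few segments, which can fail even for Swish networks (Theorem 4.3(b)). Sontag [19] showed that $2q+1$ generic experiments identify an analytic family with $q$ parameters. That bound grows with the model, and we use its dimension count only for the mixing coefficients.

**Max Filtering and Differential Algebra.** A channel maximum is closely related to the max filters of Cahill et al. [5], who show that $2d$ generic templates separate the orbits of a finite group in $\mathbb R^d$. Our first-layer argument is in the same spirit, with images as templates. We also use Ax's theorem [2], which Marcotte and Bruna [16] apply to attention networks, and standard arguments on towers of differential fields [11, 17].

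## 3 Setup

We classify inputs $x\in\mathbb R^d$ into $K\ge2$ classes. The Swish activation is $\sigma(z)=z/(1+e^{-z})$. A network has the form $f=G\circ H$, with a *stem* $H$ and a *trunk* $G$.

**Stem.** Each position $p$ in a finite set $\mathcal P$ has a patch map $\Pi_p:\mathbb R^d\to\mathbb R^k$, which reads an ordered list of $k$ distinct coordinates. Different positions read different sets of coordinates and have different first coordinates. Convolutions of any stride, with circular or no padding and a window smaller than the image, have this form. The stem has $m\ge2$ filters $\varphi_c(v)=\langle w_c,v\rangle+b_c$ and outputs
$$H_{c,p}(x)=\sigma\big(\varphi_c(\Pi_px)\big).$$
There are $U=m|\mathcal P|$ outputs, which we also index by $u=(c,p)$.

A stem is *regular* if no entry of any $w_c$ is zero and no two $w_c$ are proportional. It is *generic* if, in addition, the $mk$ entries are linearly independent over $\mathbb Q$. Almost every stem is generic. The teacher $f^T$ and the student $f^S$ have the same patch maps and the same $m$. The student's filters are arbitrary.

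**Trunk.** A trunk is a list of real-analytic functions $y_1,\dots,y_s$ of $h\in\mathbb R^U$, together with $K$ logits that are polynomials in $h,y_1,\dots,y_s$. Write $F_j=\mathbb R(h,y_1,\dots,y_j)$ and $\partial_u=\partial/\partial h_u$. Each $y_j$ must satisfy one of two conditions:

- **(P)** $\partial_uy_j\in F_{j-1}$ for all $u$;
- **(E)** $y_j$ has no zeros and $\partial_uy_j/y_j\in F_{j-1}$ for all $u$.

Such functions are called Liouvillian. The class is closed under sums, products, $\exp$, $\operatorname{erf}$, reciprocals of nonvanishing functions, and roots and logarithms of positive functions. It therefore contains trunks of any size built from convolutions, skip connections, average pooling, softmax attention, gating, layer normalization with a positive stabilizer, and Swish, GELU, tanh, softplus or Mish. It excludes ReLU and max pooling inside the trunk.

A *Swish network* is the special case in which every trunk unit is $\sigma$ of an affine combination of earlier units, and the logits are affine combinations of units. This covers residual networks with batch normalization in inference mode.

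**Distillation Loss.** The activated channel map (ACM) of a feature map $(A_{c,p})$ is the vector $a$ with $a_c(x)=\max_pA_{c,p}(x)$. Following [1], its loss is
$$\ell_{acm}(x)=\left\|\frac{a^S(x)}{\|a^S(x)\|_2}-\frac{a^T(x)}{\|a^T(x)\|_2}\right\|_2^2,$$
where the zero vector normalizes to zero. We write $\ell_{stem}$ for this loss on the feature map $H$. We write $\ell_{kld}$ for the KL divergence between the two softmax outputs at a fixed temperature.

Given images $x_1,\dots,x_n$ and a distribution $P_\lambda$ on $[0,1]$ with a density, put
$$\mathcal L(\ell)=\frac1{n^2}\sum_{i,j}\mathbb E_{t\sim P_\lambda}\,\ell\big((1-t)x_i+tx_j\big).$$
Adding ACM terms at other layers only strengthens the hypothesis of zero loss.

**Robust Error.** For a test distribution, a norm and a radius $\epsilon$, let
$$R_\tau(f)=\mathbb P\Big[\min_{\|\delta\|\le\epsilon}\Big(f_y(x+\delta)-\max_{y'\ne y}f_{y'}(x+\delta)\Big)\le\tau\Big].$$
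Thus $R_0$ is the robust error, and $R_\tau$ also counts margins of at most $\tau$ as errors.

## 4 Analysis: When Does Robustness Transfer?

We first state the transfer theorems and their converse, and then discuss what they imply for the method. All proofs are in the supplementary material.

### 4.1 Theoretical Analysis

**Exact Transfer.** Our main result has no dependence on the size of either trunk.

**Theorem 4.1.** *Fix a generic teacher stem and $n\ge k+2$. Almost every $(x_1,\dots,x_n)$ has the following property. For every teacher trunk and every student with*
$$\mathcal L(\ell_{stem}+\ell_{kld})=0,$$
*the two stems are equal and the two softmax outputs are equal at every $x\in\mathbb R^d$. In particular, $R_\tau(f^S)=R_\tau(f^T)$ for every test distribution, norm, radius and $\tau$.*

The images need no labels and need not be related to the task. Any distribution with a density will do, including natural images with arbitrarily small added noise.

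The proof has two steps. Along a segment, the poles of Swish reveal the scale that normalization removed. Each image then gives one linear equation for each student filter, at an unknown position. Of these equations, $k+1$ determine the filter and one more excludes wrong positions.

Once the stems agree, a segment traces a curve in the feature space $\mathbb R^U$. We show that no nonzero trunk function vanishes on this curve. Such a function would yield a conserved quantity of the differential equation that the curve satisfies, and this equation has no conserved quantity that is rational in $t$.

**Swish Networks and Feature Transfer.** Floating-point weights are rational, so they are generic only after a perturbation. For Swish networks, regularity is enough. In this case we can also drop the KL term, as [1] does when teacher and student have different label sets.

A *tap* is a family of trunk units $A_{c,\gamma}=\sigma(z_{c,\gamma})$, indexed by a channel $c$ and an element $\gamma$ of a group $\Gamma$ of coordinate permutations, with $A_{c,\gamma}(x)=A_{c,1}(\gamma x)$. A layer of a convolutional network with circular padding is a tap, where $\Gamma$ consists of the shifts by multiples of the accumulated stride. A tap is *nondegenerate* if, for all $\gamma,\gamma'$, the functions $z_{1,\gamma}$ and $z_{2,\gamma'}$ are nonconstant and $z_{1,\gamma}\ne\pm z_{2,\gamma'}$.

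**Theorem 4.2.** *Fix a regular teacher stem and $n\ge k+2$. For almost every $(x_1,\dots,x_n)$, the following holds for all Swish teachers with this stem and all Swish students with $\mathcal L(\ell_{stem})=0$.*

*(a) If $\mathcal L(\ell_{kld})=0$, the conclusions of Theorem 4.1 hold.*

*(b) Suppose $\mathcal L(\ell_{acm})=0$ for a nondegenerate teacher tap and a student tap with the same index set. Then each channel $c$ has a $\gamma_c\in\Gamma$ such that $A^S_{c,\gamma}=A^T_{c,\gamma_c\gamma}$ on $\mathbb R^d$ for all $\gamma$.*

In (b), the average-pooled and max-pooled features of the two networks agree everywhere. Any classifier on these features is therefore equally robust on both networks, on any dataset. The two taps may lie at different depths.

**Necessity.** Fix a finite labeled test set and $\epsilon>0$. A student *collapses* if it has the teacher's logits at every test image, yet misclassifies some $\epsilon$-perturbation of every test image.

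**Theorem 4.3.** *In (a) and (b), take any Swish teacher with a regular stem, any finite set of training images, any finite test set and any $\epsilon>0$.*

*(a) For every $\eta>0$, there is a collapsing Swish student that contains all the teacher's feature maps, has the teacher's stem, matches its logits on the training images, and has $\mathcal L(\ell_{kld})\le\eta$. In particular, its loss without mixup is zero.*

*(b) Suppose at most $m/2$ of the patch coordinates suffice to read all input coordinates as $p$ varies. Then there is a collapsing Swish student that contains all the teacher's feature maps in its trunk and has $\mathcal L(\ell_{kld})=0$. In particular, every mixup loss term other than $\ell_{stem}$ is zero.*

*(c) For every $k\ge2$, there are patch maps, a teacher with a generic stem, and a nonempty open set of $(k+1)$-tuples of images on which some student has $\mathcal L(\ell_{stem}+\ell_{kld})=0$ but makes different predictions.*

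The hypothesis of (b) holds for a circular stride-one color convolution with $m\ge6$. For the $3\times3$ stem with 16 channels, the worst-case number of images needed is as follows.

| Supervision | Images needed |
|---|---|
| Outputs and all channel maps, without mixup | no finite number |
| Outputs with mixup | no finite number |
| Outputs and the first channel map, with mixup | at most 29 |

**Finitely Many Examples and Small Loss.** Fix a Swish student architecture whose weights and biases are affine functions of $\theta\in\mathbb R^q$. Choose $\lceil n/2\rceil$ pairs of distinct images that cover all $n$ images, and draw $t_1,\dots,t_{q+1}$ independently from $P_\lambda$. Let $\widehat{\mathcal L}(\theta)$ be the average of $\ell_{stem}+\ell_{kld}$ over the resulting mixup examples. Let $\Theta_B$ be the set of $\theta$ with $\|\theta\|_\infty\le B$ whose stem ACM has norm at least $1/B$ on each of these examples.

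**Theorem 4.4.** *Take a Swish teacher and images as in Theorem 4.2. Almost surely, every $\theta$ with $\widehat{\mathcal L}(\theta)=0$ satisfies the conclusions of Theorem 4.1. Moreover, for every $B$ and every compact box $\mathcal X$, there are $C,\kappa>0$ such that*
$$R_0(f^S_\theta)\le R_{\tau}(f^T),\qquad \tau=C\,\widehat{\mathcal L}(\theta)^{\kappa},$$
*for all $\theta\in\Theta_B$ and all test distributions and radii whose perturbed inputs lie in $\mathcal X$.*

### 4.2 Considerations for Algorithmic Design

The two components of MixACM have separate roles. The first channel map prevents the student from changing the way it reads the image, and mixup constrains everything after that. New mixing coefficients can replace new images: in Theorem 4.4, only the number of coefficients grows with the student.

The objective in [1] also includes a label loss. Suppose $\Theta_B$ contains a student with $\widehat{\mathcal L}=0$. Then any minimizer over $\Theta_B$ of a bounded label loss plus $\alpha\widehat{\mathcal L}$ has $\widehat{\mathcal L}=O(1/\alpha)$, so Theorem 4.4 applies with $\tau=O(\alpha^{-\kappa})$.

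These results have limits. We have no useful estimate of $C$ or $\kappa$, and Theorem 4.3(a) shows that no positive tolerance works for all students. We do not show that gradient descent reaches small loss, and we do not treat students too small to represent the teacher. The counterexamples are worst-case: typical students in [1] retain substantial robustness when mixup or the first channel map is removed. Finally, our stem map is taken after the activation, and zero padding in the stem is not covered.

## 5 Conclusion

For smooth networks, matching outputs and first-layer channel maxima on mixup examples transfers robustness exactly. It needs only $k+2$ images, at every depth and width, whereas neither ingredient suffices alone with any finite number of images. Effective stability constants and a counterpart for ReLU networks remain open.

# Supplementary Material

## A Theoretical Results

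We first remove the normalization and identify the stem. We then prove the four theorems in order.

Zero loss is used only in the following form: on each pair in a family that covers all the images, the loss vanishes for infinitely many $t\in[0,1]$. An analytic function on $\mathbb R$ with infinitely many zeros in $[0,1]$ is identically zero. We also use
$$\sigma(-z)=\sigma(z)-z=-e^{-z}\sigma(z).\tag{1}$$

### A.1 Removing the Normalization

A *chain* is a list of real-analytic functions $y_1,\dots,y_s$ on $\mathbb R$ with $y_j\in\mathbb R(t,e^{y_1},\dots,e^{y_{j-1}})$. Along any line, the pre-activations of one or several Swish networks form a chain.

Ax's theorem [2] states that if analytic functions $\xi_1,\dots,\xi_r$ of $t$, with $r\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(\xi_1,\dots,\xi_r,e^{\xi_1},\dots,e^{\xi_r})$ has transcendence degree at least $r+1$. We use it to obtain an algebraic substitute for the pole arguments of [8, 20].

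**Lemma A.1.** *Let $Y$ be a nonempty set of nonconstant members of a chain. There are $y\in Y$ and a valuation $\operatorname{ord}$ on a field containing $t$ and the exponentials of all members, such that:*

- *nonzero polynomials in $t$ and exponentials of members have order $0$;*
- *for $y'\in Y$, the order of $\sigma(y')$ is $-1$ if $y'=\pm y$, and $0$ otherwise.*

*Consequently, if the members of $Y$ are distinct up to sign, then $1$, $t$ and the $\sigma(y')$, $y'\in Y$, are linearly independent.*

**Proof.** Go through the chain and keep each member that is not a constant plus a rational combination of earlier members. Divide the kept members by a common integer to obtain $\xi_1,\dots,\xi_r$, such that every member is a constant plus an integer combination of the $\xi_a$ kept up to that point. Put $E_a=e^{\xi_a}$. Then
$$\xi_a\in\mathbb R(t,E_1,\dots,E_{a-1}).$$
By Ax's theorem, $t,E_1,\dots,E_r$ are algebraically independent over $\mathbb C$.

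Let $a$ be the largest index that occurs in a member of $Y$. Put $X=E_a$ and $L=\mathbb C(t,E_b:b\ne a)$. Then $Y\subset L$. Every member $y'$ of the chain satisfies $e^{y'}=\mu_{y'}X^{\nu(y')}$, where $\nu(y')$ is an integer and $\mu_{y'}\in L$ is a positive function.

Choose $y\in Y$ that maximizes $\nu=|\nu(y)|$, so that $\nu\geq1$. The function
$$X_0=e^{\mathrm i\pi/\nu}\mu_y^{-1/\nu(y)}$$
is nonzero and algebraic over $L$. Let $\operatorname{ord}$ be the order of vanishing at $X=X_0$ in the rational function field $L(X_0)(X)$. The first property is immediate.

For $y'\in Y$, the function $\mu_{y'}X_0^{\nu(y')}$ has argument $\pi\nu(y')/\nu$, and $|\nu(y')|\le\nu$. It therefore equals $-1$ exactly when $\nu(y')=\pm\nu(y)$ and $\mu_{y'}=\mu_y^{\pm1}$ with the same sign, that is, when $y'=\pm y$. In that case the zero of $1+e^{y'}$ at $X_0$ is simple. Since $\sigma(y')=y'e^{y'}/(1+e^{y'})$ and $y'$ is a nonzero element of $L$, the second property follows.

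Finally, consider a linear relation that involves some $\sigma(y')$. Apply the result to the members with nonzero coefficients. Exactly one term has negative order, which is impossible. $\Box$

**Lemma A.2.** *Let $(y_c)_c$ and $(y'_c)_c$ be members of one chain, with $y_1,y_2$ nonconstant and $y_1\ne\pm y_2$. Suppose the vectors $(\sigma(y_c(t)))_c$ and $(\sigma(y'_c(t)))_c$ have the same normalization for infinitely many $t\in[0,1]$. Then $\sigma(y'_c)=\sigma(y_c)$ for all $c$, and $y'_c=y_c$ whenever $y_c$ is nonconstant.*

**Proof.** By analyticity, $\sigma(y'_c)=\rho\,\sigma(y_c)$ for all $c$, where $\rho=\sigma(y'_1)/\sigma(y_1)$. Since $\sigma(y_1)$ has finitely many zeros in $[0,1]$, the function $\rho$ is positive somewhere. In particular,
$$\sigma(y'_1)\sigma(y_2)=\sigma(y'_2)\sigma(y_1),\tag{2}$$
and no factor is identically zero.

For the valuation attached to $\{y_1,y_2\}$, the ratio $\sigma(y_1)/\sigma(y_2)$ has order $\pm1$. If $y'_1=\pm y'_2$, then by (1) and (2) this ratio is $1$ or $-e^{y'_1}$, and both have order $0$. Hence $y'_1\ne\pm y'_2$.

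Now apply Lemma A.1 to the nonconstant members among the four. The selected function must occur, up to sign, on both sides of (2). The only remaining possibilities are $y'_1=\pm y_1$ and $y'_2=\pm y_2$. By (1), a minus sign would make $\rho$ negative everywhere. So $\rho=1$.

If $y_c$ is nonconstant, linear independence gives $y'_c=\pm y_c$, and (1) excludes the minus sign. $\Box$

### A.2 Identifying the Stem

Along the segment $(1-t)x+tx'$, write the teacher's stem pre-activations as $\alpha_ut+\beta_u$. Then $\alpha_{c,p}=\langle\Pi_p^\top w_c,x'-x\rangle$.

For a regular stem, the vectors $\Pi_p^\top w_c$ are nonzero and pairwise non-proportional. So for almost every pair of images, the $|\alpha_u|$ are nonzero and distinct.

For a generic stem, these vectors are linearly independent over $\mathbb Q$. Indeed, suppose $\sum q_{c,p}\Pi_p^\top w_c=0$ with rational $q_{c,p}$. In the coordinate that position $p$ reads first, the coefficient of the weight $w_{c,1}$ is $q_{c,p}$, which must therefore vanish. After we exclude countably many hyperplanes, the $\alpha_u$ are also linearly independent over $\mathbb Q$.

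From now on, all pairs of distinct training images have these properties.

**Lemma A.3.** *Fix a regular teacher stem and $n\ge k+2$. For almost every tuple of images, $\mathcal L(\ell_{stem})=0$ implies that the stems are equal.*

**Proof.** Let $\varphi'_c$ be the student's filters. Consider one pair of images. There are finitely many ways to choose a maximizing position for every channel of both networks, so one choice is valid at infinitely many zeros of the loss. By Lemma A.2, the chosen student and teacher pre-activations agree on the whole line, and in particular at both images.

Fix $c$. For every image $x_i$, we have obtained positions $p_i,p'_i$ with
$$\varphi'_c(\Pi_{p'_i}x_i)=\varphi_c(\Pi_{p_i}x_i).\tag{3}$$
Define the affine maps
$$v_i(x)=\big(1,\ \Pi_{p'_i}x,\ \varphi_c(\Pi_{p_i}x)\big)\in\mathbb R^{k+2}.$$
By (3), all the vectors $v_i(x_i)$ lie in the hyperplane $W=\{(s,v,r):b'_cs+\langle w'_c,v\rangle=r\}$, which has dimension $k+1$. Hence some $v_i(x_i)$ lies in the span $S_i\subset W$ of the others.

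The set $\{x:v_i(x)\in S_i\}$ is an affine subspace. It depends only on the other images, the teacher's stem, and the finitely many choices of channel and positions. By Fubini's theorem, for almost every tuple, each such subspace that contains $x_i$ is all of $\mathbb R^d$. Thus
$$\varphi'_c\circ\Pi_{p'_i}=\varphi_c\circ\Pi_{p_i}.$$
The right side depends on all $k$ coordinates read at $p_i$, which forces $p'_i=p_i$. Since $\Pi_{p_i}$ is onto, $\varphi'_c=\varphi_c$. $\Box$

### A.3 Proof of Theorem 4.1

Let $\alpha_1,\dots,\alpha_U$ be linearly independent over $\mathbb Q$, and put $H_u(t)=\sigma(\alpha_ut+\beta_u)$. Let $\mathcal O$ be the ring of real-analytic functions on $\mathbb R^U$, and let $\mathcal M$ be its fraction field. We treat $t$ as an indeterminate over $\mathcal M$.

Swish satisfies $\sigma'=\sigma+\sigma(1-\sigma)/z$. Differentiation along the curve $(t,H(t))$ is therefore given by the following derivation of $\mathcal M(t)$:
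$$D=\partial_t+\sum_u\alpha_u\left(h_u+\frac{h_u(1-h_u)}{\alpha_ut+\beta_u}\right)\partial_u .$$

**Lemma A.4.** *If $Q\in\mathcal M(t)$ and $DQ=0$, then $Q\in\mathbb R$.*

**Proof.** Put $X=\sum_u\alpha_uh_u\partial_u$. We first claim:
$$\text{if } g\in\mathcal M \text{ and } Xg=\kappa\in\mathbb R,\text{ then } g \text{ is constant and }\kappa=0.\tag{4}$$
Suppose $g=g_1/g_2$ is nonconstant, with $g_1,g_2\in\mathcal O$. Order monomials by degree and then lexicographically. Let $ah^\mu$ and $bh^\nu$ be the lowest terms of the Taylor series of $g_1$ and $g_2$ at the origin. After subtracting a constant from $g$ if necessary, we have $\mu\ne\nu$. In the identity
$$g_2Xg_1-g_1Xg_2=\kappa g_2^2,$$
the lowest term on the left is $ab\langle\alpha,\mu-\nu\rangle h^{\mu+\nu}$, which is nonzero by rational independence. The right side is zero or has lowest monomial $h^{2\nu}$. This contradiction proves (4).

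Now let $Q\ne0$ and expand it at $t=\infty$:
$$Q=Q_0t^r+Q_1t^{r-1}+\cdots,\qquad Q_0\ne0.$$
The derivation expands as $D=\partial_t+X+t^{-1}Z+O(t^{-2})$, where $Z=\sum_uh_u(1-h_u)\partial_u$.

The coefficient of $t^r$ in $DQ=0$ gives $XQ_0=0$, so $Q_0$ is a real constant by (4). The coefficient of $t^{r-1}$ then gives $XQ_1=-rQ_0$, so $r=0$ by (4). Thus every nonzero solution has leading exponent $0$. The solution $Q-Q_0$ has only negative powers of $t$, so it is zero. $\Box$

**Proposition A.5 (One segment determines the trunk).** *Let $y_1,\dots,y_s$ satisfy (P) or (E), and let $g\in\mathbb R[h,y_1,\dots,y_s]$. If $g(H(t))=0$ for infinitely many $t\in[0,1]$, then $g=0$ on $\mathbb R^U$.*

**Proof.** Let $\operatorname{ev}$ send $P\in\mathcal O[t]$ to the function $P(t,H(t))$. It extends to fractions whose denominator has nonzero evaluation, with values in the meromorphic functions of $t$. These fractions form a ring that is preserved by $D$, and the chain rule gives
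$$\operatorname{ev}(DP)=(\operatorname{ev}P)'.$$
We prove by induction on $j$ that $\operatorname{ev}$ is injective on the subring $\mathbb R[h,y_1,\dots,y_j][t]$ of $\mathcal O[t]$. The case $j=s$ gives the proposition.

*Base case.* The functions $t$ and $e^{-\alpha_ut}$ are algebraically independent, because exponentials with distinct rates are linearly independent over the polynomials. They generate the same field as $t$ and the $H_u(t)$, since
$$e^{-\alpha_ut-\beta_u}=\frac{\alpha_ut+\beta_u}{H_u(t)}-1.$$
Hence $t,H_1,\dots,H_U$ are algebraically independent.

*Inductive step.* Put $y=y_j$ and $\mathbb K=F_{j-1}(t)$. By (P) and (E), the field $\mathbb K$ and the ring $\mathbb K[y]$ are preserved by $D$. By the inductive hypothesis, $\operatorname{ev}$ is defined on $\mathbb K[y]$. It suffices to show that it is injective there.

If $y$ is algebraic over $\mathbb K$, then $\mathbb K[y]$ is a field and we are done. Otherwise $\mathbb K[y]$ is a polynomial ring. Suppose the kernel is nonzero. It is a prime ideal preserved by $D$, generated by an irreducible polynomial
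$$P=y^N+a_{N-1}y^{N-1}+\dots+a_0,\qquad N\ge1.$$

In case (P), $Dy\in\mathbb K$. Then $DP$ lies in the kernel and has degree less than $N$, so $DP=0$. Its coefficient of $y^{N-1}$ gives $D(Ny+a_{N-1})=0$. By Lemma A.4, $y\in\mathbb K$, a contradiction.

In case (E), $Dy=\omega y$ with $\omega\in\mathbb K$. Then $DP-N\omega P$ lies in the kernel and has degree less than $N$, so it is zero. Its constant coefficient gives $Da_0=N\omega a_0$. Also $a_0\ne0$, since otherwise $P=y$, whereas $y$ has no zeros. Thus $D(y^N/a_0)=0$. By Lemma A.4, $y$ is algebraic over $\mathbb K$, again a contradiction. $\Box$

**Proof of Theorem 4.1.** By Lemma A.3, the stems are equal. Concatenating the teacher's and the student's lists gives a list that still satisfies (P) or (E) at every step. For classes $i,j$, put
$$g=(G^S_i-G^S_j)-(G^T_i-G^T_j).$$
Wherever $\ell_{kld}$ vanishes, so does $g\circ H$. Apply Proposition A.5 to any one pair of distinct images, whose slopes $\alpha_u$ are rationally independent by Section A.2. We obtain $g=0$. All logit differences therefore agree everywhere, and so do the softmax outputs and the margins. The excluded null set depends only on the teacher's stem. $\Box$

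### A.4 Proof of Theorem 4.2

By Lemma A.3, the stems are equal. List the units of both networks as $\sigma(z_1),\dots,\sigma(z_s)$ in order of computation, starting with the $U$ common stem units. Let $V_j$ be the span of $1$ and the first $j$ units, as functions on $\mathbb R^d$. For $j>U$, we have $z_j\in V_{j-1}$. A bar denotes restriction to the line through one fixed pair of images.

We claim that for each $j\ge U$ there is an index set $I_j\subset\{1,\dots,j\}$ such that:

- $1$ and the $\sigma(z_i)$, $i\in I_j$, span $V_j$;
- the $\bar z_i$, $i\in I_j$, are nonconstant and distinct up to sign.

By Lemma A.1, these properties imply that restriction is injective on $V_j$, and that no element of $V_j$ restricts to a nonconstant affine function.

For $j=U$, take all stem indices. For the next unit, put $z=z_{j+1}\in V_j$. There are three cases.

- If $\bar z$ is constant, then $z$ is constant by injectivity. Keep $I_{j+1}=I_j$.
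- Suppose $\bar z=\pm\bar z_i$ with $i\in I_j$. Then $i$ is not a stem index, because $\bar z$ cannot be a nonconstant affine function. So $z_i\in V_j$, and injectivity gives $z=\pm z_i$. By (1), $\sigma(z)\in V_j$. Keep $I_{j+1}=I_j$.
- Otherwise, add $j+1$ to $I_j$.

This proves the claim, so restriction is injective on $V_s$. Part (a) follows because all logit differences belong to $V_s$.

For (b), fix maximizing positions $\gamma^S_c,\gamma^T_c$ that are valid at infinitely many zeros of the loss on this segment. The pre-activations of the taps belong to $V_s$, so nondegeneracy is preserved by restriction. Lemma A.2 gives $A^S_{c,\gamma^S_c}=A^T_{c,\gamma^T_c}$ on the line, and injectivity extends this to $\mathbb R^d$. Substituting $(\gamma^S_c)^{-1}\gamma x$ for $x$ gives the assertion with $\gamma_c=\gamma^T_c(\gamma^S_c)^{-1}$. $\Box$

### A.5 Proof of Theorem 4.3

**(a)** Fix a position $p$ and let $\Psi=(H_{1,p},H_{2,p}):\mathbb R^d\to\mathbb R^2$. By regularity, $\Psi$ has rank two on a dense open set, so the image of every ball has interior points. The mixup segments and the test images are mapped into a compact set $\mathcal Z$ of zero area. Near each test image, we can therefore choose an $\epsilon$-perturbation $\tilde x_j$ so that the points $\Psi(\tilde x_j)$ are distinct and lie outside $\mathcal Z$.

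Since $\sigma$ is continuous and not a polynomial, one-hidden-layer Swish networks are dense in the continuous functions on any compact set [14]. They therefore realize all values on any finite set, and an approximant can be corrected to interpolate finitely many values by a correction that tends to zero with the approximation error.

So there is such a network $g:\mathbb R^2\to\mathbb R^K$ that is arbitrarily small on $\mathcal Z$, vanishes at the $\Psi$-images of the training and test images, and has any prescribed values at the $\Psi(\tilde x_j)$. Choose these values to favor a wrong class. The student $f^T+g\circ\Psi$ has all the stated properties.

**(b)** For each selected patch coordinate $r$, give the student the two filters $v\mapsto\pm v_r$. By (1), every input coordinate is a difference of two stem outputs. The trunk can therefore compute any Swish network of $x$, including a complete copy of the teacher.

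Choose distinct $\epsilon$-perturbations $\tilde x_j$ of the test images that avoid the training images, the test images, and all lines through two training images. This is possible because regularity implies $d\ge2$. Fix $j$. Choose affine functions $L_1,\dots,L_s$, all equal to $1$ at $\tilde x_j$, so that each of those images and lines, and each other $\tilde x_{j'}$, lies in the zero set of some $L_i$. Put
$$g_j(x)=\sum_{I\subset\{1,\dots,s\}}(-1)^{|I|}\,\sigma\Big(b+\sum_{i\in I}L_i(x)\Big).$$
If some $L_i(x)=0$, the terms cancel in pairs. On the other hand,
$$g_j(\tilde x_j)=\sum_{a=0}^s(-1)^a\binom sa\sigma(b+a).$$
As a meromorphic function of $b$, this has a pole at $\mathrm i\pi$, coming from $a=0$ alone. It is thus nonzero for some real $b$. Add to the copied logits a multiple of each $g_j$ that makes $\tilde x_j$ misclassified. The logits on the segments and the test images do not change.

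**(c)** Let $x=(v,v')\in\mathbb R^k\times\mathbb R^k$, with the two halves as patches. Take a generic stem with positive weights and zero biases. Let the trunk read only the first position and give a nonconstant classifier.

Choose affinely independent $v_1,\dots,v_{k+1}$ in the open positive orthant. For every tuple of images $(v_i,v'_i)$ sufficiently near the tuple $(v_i,-v_i)$, there is an affine bijection $T$ near $-\mathrm{Id}$ with $Tv_i=v'_i$. Give the student the filters $\varphi_c\circ T^{-1}$, and let it apply the teacher's trunk to the second position.

Every mixup example has the form $(v,Tv)$. The teacher's two pre-activations in channel $c$ are $\varphi_c(v)>0$ and $\varphi_c(Tv)<0$. The student's are $\varphi_c(T^{-1}v)<0$ and $\varphi_c(v)>0$. The channel maxima and the logits therefore agree. On general inputs, however, the teacher's prediction is a nonconstant function of $v$ alone, and the student's depends only on $v'$. $\Box$

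### A.6 Proof of Theorem 4.4

The real exponential field is o-minimal [22]. We use three standard facts about its definable sets [7]. In a definable family, the condition that a fiber is finite is definable. A definable set with finite fibers over $\mathbb R^q$ has dimension at most $q$. Projection does not increase dimension.

Fix one of the chosen pairs. Let $Z_\theta$ be the set of $t\in[0,1]$ at which $\ell_{stem}+\ell_{kld}$ vanishes. This is a definable family, so
$$\{(\theta,t_1,\dots,t_{q+1}):\ Z_\theta\text{ is finite and }t_1,\dots,t_{q+1}\in Z_\theta\}$$
is definable and has dimension at most $q$. Its projection to $\mathbb R^{q+1}$ has measure zero. Almost surely, then, every $\theta$ with $\widehat{\mathcal L}(\theta)=0$ has infinitely many zeros on each chosen pair. This is all that the proof of Theorem 4.2(a) uses, and the first assertion follows.

Now put
$$\Delta(\theta)=\max_{x\in\mathcal X}\max_{i,j}\Big|\big(f^S_{\theta,i}-f^S_{\theta,j}\big)(x)-\big(f^T_i-f^T_j\big)(x)\Big|.$$
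The set $\Theta_B$ is compact and subanalytic. Both $\Delta$ and $\widehat{\mathcal L}$ are continuous and subanalytic on it, because the student's normalizing denominators are bounded away from zero. By the first assertion, $\Delta$ vanishes wherever $\widehat{\mathcal L}$ does.

For two continuous subanalytic functions on a compact set with this inclusion of zero sets, the Łojasiewicz inequality [4, Theorem 6.4] gives $C,\kappa>0$ with $\Delta\le C\widehat{\mathcal L}^{\kappa}$. On $\mathcal X$, the margins of student and teacher differ by at most $\Delta$. Hence
$$R_0(f^S_\theta)\le R_{\Delta(\theta)}(f^T)\le R_{C\widehat{\mathcal L}(\theta)^\kappa}(f^T).\qquad\Box$$
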